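# Optimal Multilevel Methods for Graded Anisotropic Meshes of Dyadic Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear finite element approximations of the Dirichlet problem for $-\Delta u+cu$, with a constant $c\ge0$, on plane regions made up of unit squares. The mesh can be any partition into dyadic rectangles that is graded in the following sense: along every horizontal and vertical line, consecutive mesh intervals differ in length by at most a fixed factor. There is no bound on the aspect ratios or on the number of hanging nodes, and the long direction of the elements may be horizontal in some places and vertical in others.

We show that an additive and a multiplicative Schwarz method, each using a coarse space and one-dimensional local problems, converge at rates that depend only on the grading factor. Apart from the coarse problem, a step of the additive method costs a bounded number of operations per element. In three dimensions we obtain the same results for two restricted classes of meshes, and we show that the basic inequality does not extend to all graded meshes.

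**1. Introduction.** This paper concerns the iterative solution of finite element equations on locally refined meshes whose elements can be arbitrarily long and thin. Such meshes are used to resolve boundary layers and edge singularities. They are easy to generate: an element is bisected in one coordinate direction or in several, and the choice is made anew for each element.

Widlund [18] identified the main theoretical problem for composite meshes as that of finding methods whose rate of convergence depends neither on the mesh sizes nor on the number of refinement levels. He proved that a multiplicative and an additive method have this property. A further additive method, left open there, was treated by Dryja and Widlund [10] and Cheng [8]. This theory assumes shape regular elements. So does the later theory, in which the subproblems are replaced by point relaxations; see Bramble, Pasciak and Xu [5], Zhang [20] and, for local refinement, [3], [4], [7], [9].

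The uniform bounds known to us for anisotropic problems rely on a product structure or on one fixed direction of anisotropy; see Griebel and Oswald [11], Bramble and Zhang [6], and Apel and Schöberl [2]. Multigrid methods are also used when both the place and the direction of the refinement are free, recently by Margenberg [16], but we know of no uniform bound in that generality. The linear work solver of Koutis and Miller [14] for planar graph Laplacians does not apply directly, since a hanging node on a long side gives a large weight to a second difference of the unknowns.

We prove such a bound for all graded meshes of dyadic rectangles in the plane. Nothing is assumed about the shape of the elements, the shape or separation of the refined regions, or the order in which the mesh was refined. The subspaces ignore that order altogether. The space of level $j$ consists of those finite element functions that are also piecewise bilinear on the uniform square grid of size $2^{-j}$. This is a form of semicoarsening. The idea of coarsening only the short sides of the elements is well established in practice; see e.g. Larsson, Lien and Yee [15].

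Two difficulties arise. First, a single long element, however thin, forces the coarse functions to be linear along a whole band of width $2^{-j}$, while the function to be approximated may be linear only on a negligible part of that band. We control the resulting error by Hardy's inequality across the bands, applied to each coefficient of a wavelet expansion along them. Second, the coarse meshes can have arbitrarily many hanging nodes on a side even when the given mesh has at most one. We show that the elements grow geometrically along every chain of hanging nodes, which makes the constraints stable in $L^2$.

Several of the tools are standard. Our interpolation operator is of the type of Scott and Zhang [17], and we estimate it through jumps as Karakashian and Pascal [12] do. The expansion is related to Alpert's wavelets [1]. The final step uses the usual theory of subspace corrections [18], [19].

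The results have limits. The elements are parallel to the axes, and abrupt changes of the mesh size along a line, which [18] permits, are excluded. We do not solve the problem for general meshes in three dimensions.

In Section 2, we describe the meshes, the subspaces and the algorithms. In Section 3, we prove the approximation theorem on which the analysis rests. Section 4 contains the principal result, Theorem 2, and an operation count. In Section 5, we turn to three dimensions and give two counterexamples.

**2. Anisotropic Composite Meshes and the Iterative Methods.** Let $\Omega$ be the interior of a finite union of closed squares of the integer grid, and let
$$a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+c\,uv)\,dx\,dy,\qquad c\ge0 .$$
We write $\|\cdot\|_a$ for the energy norm and $\|\cdot\|$ for the $L^2$ norm. All functions are extended by zero outside $\Omega$.

A dyadic interval has the form $[k2^{-m},(k+1)2^{-m}]$. Two such intervals are nested or have disjoint interiors. In particular, if an end point of one is interior to another, then the second contains the first and is at least twice as long.

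A *mesh* $\mathcal T$ is a finite set of cells $K=I\times J$ with disjoint interiors and union $\overline\Omega$, where $I$ and $J$ are dyadic intervals of length at most one. We denote the width, height, shorter side length and area of $K$ by $w(K)$, $h(K)$, $s(K)$ and $|K|$. The number of cells is $N$.

We fix a power of two $\sigma\ge2$. The mesh is *graded* if
$$\begin{aligned}w(K)&\le\sigma\,w(K')&&\text{whenever $K$ and $K'$ share a vertical segment,}\\ h(K)&\le\sigma\,h(K')&&\text{whenever $K$ and $K'$ share a horizontal segment.}\end{aligned}\tag{1}$$
The heights of two cells that lie side by side are not restricted. Through Section 4, $\mathcal T$ is graded, and $C$ denotes constants that depend only on $\sigma$. We write $\simeq$ for two-sided bounds with such constants.

The finite element space $V=V(\mathcal T)$ consists of the continuous functions that are bilinear on each cell and vanish on $\partial\Omega$. Let $S_j$ be the corresponding space on the uniform grid of size $2^{-j}$, and put
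$$V_j=V\cap S_j .$$
Let $j_0\ge0$ be the least integer with $4^{j_0}\ge c$, and choose $L\ge j_0$ so that no cell has a side shorter than $2^{-L}$. Then $V_L=V$.

These spaces come from meshes. For $K\in\mathcal T$, let $K^j$ be the smallest dyadic rectangle that contains $K$ and has both sides at least $2^{-j}$. Let $\mathcal T_j$ be the set of maximal rectangles among the $K^j$.

**Lemma 1.** *The $\mathcal T_j$ are nested meshes that satisfy (1), and $V_j=V(\mathcal T_j)$. A cell of $\mathcal T$ with $s(K)\ge2^{-j}$ belongs to $\mathcal T_j$, and a cell of $\mathcal T_j$ with $s(K)>2^{-j}$ belongs to $\mathcal T$.*

Proof: Let $K_1\ne K_2$, and suppose that $K_1^j$ and $K_2^j$ overlap. In one coordinate, the intervals of $K_1$ and $K_2$ have disjoint interiors. Their enlargements can overlap only if both are shorter than $2^{-j}$, and then the enlargements coincide. The intervals in the other coordinate are nested, so one of $K_1^j,K_2^j$ contains the other.

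Thus $\mathcal T_j$ is a mesh, and it contains every cell of $\mathcal T$ with $s(K)\ge2^{-j}$. If $s(K^j)>2^{-j}$, then $K^j=K$. The meshes are nested since $K^{j+1}\subset K^j$.

Let $K^j$ and $Q$ be cells of $\mathcal T_j$ that share a vertical segment, with $w(K^j)>w(Q)$. Then $w(K^j)=w(K)$. Either $K^j=K$, or $h(K^j)=2^{-j}$ and the segment is a whole side of $K^j$. In both cases, $K$ shares a vertical segment with a cell of $\mathcal T$ inside $Q$. Hence $w(Q)\ge w(K)/\sigma$. Heights are treated in the same way.

Finally, every square of the uniform grid in $K^j$ overlaps $K$. A function in $V\cap S_j$ is therefore a single polynomial on $K^j$. The inclusion $V(\mathcal T_j)\subset V\cap S_j$ is clear. ∎

We next describe the degrees of freedom of $V_j$. A vertex of $\mathcal T_j$ in $\Omega$ is *free* if it is a vertex of four cells. Otherwise it is *hanging*: it is interior to a side of exactly one cell, its *host*. The end points of that side are its *parents*. A vertex on $\partial\Omega$ is never interior to a side.

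A *corner* is a pair $(K,z)$ of a cell and one of its vertices. If $z$ is hanging, with host $K'$ and parents $z^\pm$, we call $(K',z^\pm)$ the *successors* of $(K,z)$. In this case a side of $K$ is contained in the side $[z^-,z^+]$ of $K'$. A *chain* is a sequence of corners, each a successor of the preceding one.

**Lemma 2.** *Let $(K_0,z_0),\dots,(K_n,z_n)$ be a chain in $\mathcal T_j$. Then $K_0$ lies in the rectangle obtained by dilating $K_n$ about its center by the factor $2\sigma+1$, and*
$$w(K_n)\ge\sigma^{-1}2^{(n-1)/2}w(K_0),\qquad h(K_n)\ge\sigma^{-1}2^{(n-1)/2}h(K_0).$$

Proof: The sides $e_m$ of $K_m$ on which the points $z_{m-1}$ hang are alternately vertical and horizontal. Indeed, if $e_{m+1}$ were parallel to $e_m$, it would strictly contain $e_m$, and $K_{m+1}$ would overlap $K_m$ or $K_{m-1}$.

Consider $K_0$ and those $K_m$ for which $e_m$ is vertical; there are at least $(n-1)/2$ of the latter. A horizontal step does not change the ordinate of the vertex. The $y$-interval of each of these cells therefore has an end point of the preceding one in its interior. It thus contains the preceding interval and is at least twice as long.

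The last of these cells either is $K_n$ or shares a horizontal segment with $K_n$. In the second case, its $y$-interval is adjacent to that of $K_n$ and at most $\sigma$ times as long. This proves the assertions for the $y$-intervals, and those for the $x$-intervals follow by symmetry. ∎

In particular, chains are finite and never repeat a corner. Given values at the free vertices, and zero on $\partial\Omega$, we can therefore define the values at the hanging vertices recursively, by linear interpolation between the parents. The cellwise bilinear interpolant is continuous, since overlapping sides of two cells are nested. Thus $V_j$ has a nodal basis $\{\phi_z^j\}$, indexed by the free vertices, with
$$\phi_z^j\ge0,\qquad\sum_z\phi_z^j\le1 .$$

For a free vertex $z$, let $K_j(z)$ be the cell of largest area among the four at $z$, with ties broken by a fixed order of the quadrants. Each of the two cells adjacent to $K_j(z)$ has one side within a factor $\sigma$ of the corresponding side of $K_j(z)$, by (1). Its other side is then at most $\sigma$ times that of $K_j(z)$, by comparison of the areas. One more use of (1) gives
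$$w(K)\le\sigma^2w(K_j(z)),\qquad h(K)\le\sigma^2h(K_j(z))\tag{2}$$
for all four cells $K$ at $z$.

For $j\ge1$, we call a free vertex of $\mathcal T_j$ *active* if it is not a free vertex of $\mathcal T_{j-1}$, or if $K_j(z)\ne K_{j-1}(z)$. Let $A_j$ be the set of active vertices.

**Lemma 3.** *For $v\in V_j$,*
$$\|v\|^2\simeq\sum_{z\ \mathrm{free}}|K_j(z)|\,v(z)^2.\tag{3}$$
*If $z\in A_j$, then $\phi_z^j$ is supported in a horizontal or vertical strip of width $C2^{-j}$. Moreover, $\sum_j\#A_j\le8N$.*

Proof: If $\phi_z^j$ does not vanish on $K$, a chain leads from a corner of $K$ to a corner at $z$. By Lemma 2 and (2), the support of $\phi_z^j$ lies in a rectangle whose sides are at most $C$ times those of $K_j(z)$. Since $v^2\le\sum_zv(z)^2\phi_z^j$, the upper bound for $\|v\|^2$ follows. The lower bound holds because $|K|\,v(z)^2\le C\int_Kv^2$ at every corner.

Let $z$ be free in $\mathcal T_j$, and suppose that $K=K_j(z)$ satisfies $s(K)>\sigma^22^{1-j}$. By Lemma 1, $K\in\mathcal T_{j-1}$. If $z$ were hanging in $\mathcal T_{j-1}$, its host would have both sides longer than $2^{1-j}$, by Lemma 2. The host would then belong to $\mathcal T_j$, which is impossible.

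So $z$ is free in $\mathcal T_{j-1}$, and (2) shows in the same way that $K_{j-1}(z)$ belongs to $\mathcal T_j$. The other cells at $z$ can only shrink, so $K_j(z)=K_{j-1}(z)$ and $z$ is not active. This proves the second assertion.

The cells of all the $\mathcal T_j$ form a forest with $N$ leaves, in which every other node has at least two children. There are thus fewer than $2N$ of them. Each $z\in A_j$ is a vertex of a cell in $\mathcal T_j\setminus\mathcal T_{j-1}$, and the last bound follows. ∎

We can now define the algorithms. The subspaces $W_0,\dots,W_m$ are the coarse space $W_0=V_{j_0}$ and the one-dimensional spaces spanned by
$$\phi_z^j,\qquad z\in A_j,\quad j_0<j\le L .$$
Let $P_k$ be the $a$-orthogonal projection onto $W_k$. The additive method applies the conjugate gradient method to an equation with the operator
$$P=P_0+P_1+\dots+P_m .$$
The multiplicative method visits each subspace once. Its error propagation operator $E$ is the product of the $I-P_k$ in some order. When the order is by levels, this is a V-cycle with point Gauss–Seidel relaxation at the active vertices.

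**3. An Approximation Theorem.** For a cell $K$, let $p_K$ be the $L^2(K)$ projection of $u$ onto the bilinear polynomials. We define $\Pi_ju\in V_j$ by
$$\Pi_ju(z)=p_{K_j(z)}(z)\qquad\text{at the free vertices of }\mathcal T_j .$$
This section is devoted to the following result.

**Theorem 1.** *For every graded mesh in the plane and every $u\in V$,*
$$\sum_{j=0}^L4^j\|u-\Pi_ju\|^2\le C\|\nabla u\|^2.\tag{4}$$

We treat the two directions separately. Let $X_j$ consist of the functions in $L^2(\Omega)$ that, on almost every horizontal line, are linear inside each cell of $\mathcal T_j$ and continuous after extension by zero. No regularity in $y$ is required. Define $Y_j$ in the same way with vertical lines. Theorem 1 follows from the next two lemmas, in which distances are measured in $L^2$.

**Lemma 4.** *For $u\in V$, we have $\sum_j4^j\operatorname{dist}(u,X_j)^2\le C\|\nabla u\|^2$, and likewise for $Y_j$.*

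Proof: We first introduce a family of functionals on $L^2(\mathbb R)$. Let $r$ be an integer power of two and let $t\in r\mathbb Z$. Let $q^-$ and $q^+$ be the $L^2$ projections of $f$ onto the linear polynomials on $[t-r,t]$ and $[t,t+r]$, and put
$$\alpha_{r,t}(f)=r^{1/2}(q^+-q^-)(t),\qquad\beta_{r,t}(f)=r^{3/2}(q^+-q^-)' .$$
Denote the set of all these functionals by $\Lambda$, and the scale $r$ of $\lambda\in\Lambda$ by $r_\lambda$. Then
$$\sum_{\lambda\in\Lambda}\lambda(f)^2\le C\|f\|^2,\qquad\sum_{\lambda\in\Lambda}r_\lambda^{-2}\lambda(f)^2\le C\|f'\|^2.\tag{5}$$

To see this, note that each of the two families is given by functions $\theta_{r,t}(x)=r^{-1/2}\theta((x-t)/r)$. Here $\theta$ has bounded variation, is supported in $[-1,1]$, and is orthogonal to the linear polynomials. For $r'\le r$, the inner product of $\theta_{r,t}$ and $\theta_{r',t'}$ is bounded by $C(r'/r)^{1/2}$ times the variation of $\theta((\cdot-t)/r)$ on $[t'-r',t'+r']$. Summing over $t'$, or over $t$, gives at most $C(r'/r)^{1/2}$. The Gram matrix thus has bounded absolute row sums, which proves the first inequality. The second follows by integrating by parts and applying the same argument to the primitive of $\theta$, which also has compact support and mean value zero.

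Now fix $j$ and a dyadic interval $J$ of length $2^{-j}$. The cells of $\mathcal T_j$ cut every horizontal line with ordinate inside $J$ into the same intervals $I$. Let $f=u(\cdot,y)$ be the restriction of $u$ to such a line. Let $\pi f$ be its projection onto the linear polynomials on each $I$, with $\pi f=0$ elsewhere. Expanding $f-\pi f$ orthogonally over the successive bisections of $I$, we find
$$\|f-\pi f\|_{L^2(I)}^2\le C\sum_{[t-r,t+r]\subset I}\big(\alpha_{r,t}(f)^2+\beta_{r,t}(f)^2\big).$$

For an end point $t$ of the intervals, let $I_t$ be the longest interval that ends at $t$, and put $r_t=|I_t|/\sigma$. By Lemma 1, there is no other end point at a distance less than $r_t$ from $t$. The jump of $\pi f$ at $t$ therefore equals $r_t^{-1/2}\alpha_{r_t,t}(\pi f)$, and
$$|I_t|\,[\pi f](t)^2\le C\,\alpha_{r_t,t}(f)^2+C\|f-\pi f\|^2_{L^2(t-r_t,\,t+r_t)} .$$

Let $\tilde f$ be the continuous, piecewise linear function that takes its value at $t$ from $\pi f|_{I_t}$, except that it vanishes on $\partial\Omega$. At the end points of each $I$, the difference $\tilde f-\pi f$ is bounded by the jumps. Hence
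$$\|f-\tilde f\|^2\le C\sum_{\lambda\in\Lambda(j,J)}\lambda(f)^2.\tag{6}$$
Here $\Lambda(j,J)$ consists of the $\alpha_{r_t,t}$ and of all functionals supported in a single interval $I$. Taken over all lines, the functions $\tilde f$ form an element of $X_j$.

Put $g_\lambda(y)=\lambda(u(\cdot,y))$, and let $Z_\lambda$ be the zero set of $g_\lambda$. We claim that
$$\lambda\in\Lambda(j,J),\quad r_\lambda>2^{-j}\quad\Longrightarrow\quad Z_\lambda\cap J\ne\emptyset.\tag{7}$$
Indeed, the interval $I$ or $I_t$ associated with $\lambda$ is longer than $2^{-j}$. It is the $x$-interval of a cell $K^j$ of $\mathcal T_j$, and hence also of $K\in\mathcal T$. The $y$-interval of $K$ overlaps $J$, and we choose a point $y_0$ in the overlap that is not a dyadic rational.

The function $u(\cdot,y_0)$ is linear on the $x$-interval of $K$, so the functionals supported there annihilate it. By (1), or by the boundary condition, it is also linear for a distance $w(K)/\sigma$ beyond each end. Since it is continuous, $\alpha_{r_t,t}$ annihilates it as well. This proves (7).

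It follows that $\lambda$ occurs in (6), on the line with ordinate $y$, only for those $j$ with $2^{-j}\ge\min(r_\lambda,\operatorname{dist}(y,Z_\lambda))$. Summing the geometric series in $j$, we obtain
$$\sum_j4^j\operatorname{dist}(u,X_j)^2\le C\sum_\lambda\int\Big(\frac{g_\lambda(y)^2}{r_\lambda^2}+\frac{g_\lambda(y)^2}{\operatorname{dist}(y,Z_\lambda)^2}\Big)dy ,$$
where the integrand is zero on $Z_\lambda$.

By the second inequality of (5), the first terms add up to at most $C\|u_x\|^2$. Hardy's inequality, applied on each component of the complement of $Z_\lambda$, bounds the integral of the second term by $4\int(g_\lambda')^2dy$. Since $g_\lambda'(y)=\lambda(u_y(\cdot,y))$, the first inequality of (5) bounds the sum of these integrals by $C\|u_y\|^2$. ∎

**Lemma 5.** *For $u\in V$, we have $\|u-\Pi_ju\|\le C\big(\operatorname{dist}(u,X_j)+\operatorname{dist}(u,Y_j)\big)$.*

Proof: Let $f\in X_j$, $g\in Y_j$ and $\delta=\|u-f\|+\|u-g\|$. Let $p$ be the function equal to $p_K$ on each $K\in\mathcal T_j$. The projection onto the bilinear polynomials is the product of the projections in $x$ and in $y$. Thus $\|u-p\|\le\delta$, and both $\|p-f\|$ and $\|p-g\|$ are at most $2\delta$.

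Call a side $e$ of $K$ *minor* if it is contained in a side of a neighbor $K'$, or in $\partial\Omega$. Put $\eta(K,e)=\max_e|p_K-p_{K'}|$, with $p_{K'}=0$ in the second case.

Suppose that $e$ is vertical. Then $f$ is continuous across $e$, and $p-f$ is linear in $x$ on each cell. Moreover, $w(K)\le\sigma w(K')$, and $p_K-p_{K'}$ is linear on $e$. It follows that $|K|\,\eta(K,e)^2$ is bounded by $C$ times the integral of $(p-f)^2$ over $K$ and over the part of $K'$ at the same heights as $e$. These sets have bounded overlap. Using $g$ for the horizontal sides, we obtain
$$\sum_{K,\ e\ \mathrm{minor}}|K|\,\eta(K,e)^2\le C\delta^2.\tag{8}$$

For each corner, put $\epsilon(K,z)=|\Pi_ju(z)-p_K(z)|$. Put $d(K,z)=|p_{K'}(z)-p_K(z)|$ if $z$ is hanging with host $K'$, and $d(K,z)=\epsilon(K,z)$ otherwise. We claim that
$$\sum_{(K,z)}|K|\,d(K,z)^2\le C\delta^2.\tag{9}$$
It suffices to bound each term by the terms of (8) whose sides end at $z$. There are three cases.

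If $z$ is hanging, then $d(K,z)\le\eta(K,e)$, where $e$ is the side of $K$ along the host.

Let $z$ be free. Of two adjacent cells $K_1,K_2$ at $z$, one has a minor side in the other. The quantity $\min(|K_1|,|K_2|)\,|p_{K_1}(z)-p_{K_2}(z)|^2$ is therefore bounded by a term of (8). This settles the two cells $K',K''$ adjacent to $K_j(z)$. For the opposite cell $K$, (1) gives
$$|K|\,|K_j(z)|\le\sigma^4|K'|\,|K''| .$$
Thus $|K|\le\sigma^4|K'|$, and we can pass from $K$ to $K_j(z)$ through $K'$.

Let $z\in\partial\Omega$. If $K$ has a side $e\subset\partial\Omega$ that ends at $z$, then $d(K,z)\le\eta(K,e)$. Otherwise $K$ is the middle cell at a reentrant corner of $\Omega$. If $K\in\mathcal T$, then $p_K(z)=u(z)=0$. If not, a side $e$ of $K$ at $z$ has length $2^{-j}$, by Lemma 1, and is therefore minor. The neighbor $K'$ across $e$ satisfies $|K|\le\sigma|K'|$ and has a side $e'\subset\partial\Omega$ at $z$. Then $d(K,z)\le\eta(K,e)+\eta(K',e')$. This proves (9).

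It remains to follow the errors along the chains. Let $M$ be the matrix, indexed by the corners, that assigns to the two successors of a hanging corner their interpolation weights. All its other entries are zero. Since $\Pi_ju-p_{K'}$ is linear on the sides of the host,
$$\epsilon\le d+M\epsilon .$$

Let $\mu$ be the row vector with $\mu(K,z)=|K|$, and put $\nu=\mu\sum_{n\ge0}M^n$. The row sums of $M$ are at most one, and no chain repeats a corner. The entries of $\sum_nM^n$ are therefore at most one. By Lemma 2, the cells from which a chain leads to $K$ have total area at most $(2\sigma+1)^2|K|$. Hence, with $C_1=4(2\sigma+1)^2$,
$$\mu\le\nu\le C_1\mu,\qquad\nu M=\nu-\mu\le(1-1/C_1)\,\nu .$$

By Jensen's inequality, the norm of $M$ in $\ell^2(\nu)$ is at most $(1-1/C_1)^{1/2}$. We conclude from (9) that
$$\|\Pi_ju-p\|^2\le\sum\mu\,\epsilon^2\le C\sum\mu\,d^2\le C\delta^2,$$
and the lemma follows. ∎

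**4. The Additive and Multiplicative Algorithms.** We can now prove our principal result.

**Theorem 2.** *There is a constant $C$, depending only on $\sigma$, such that the following holds for every graded mesh in the plane and every $c\ge0$. The eigenvalues of the additive operator $P$ lie in $[1/C,C]$. For every order of the subspaces, the multiplicative method satisfies $\|E\|_a^2\le1-1/C$.*

In particular, the symmetrized operator $I-E^*E$ has a uniformly bounded condition number.

We first note that the inverse inequality in $S_j$, Friedrichs' inequality in a strip, and Lemma 3 give
$$a(\phi_z^j,\phi_z^j)\simeq4^j\|\phi_z^j\|^2\simeq4^j|K_j(z)|,\qquad z\in A_j,\quad j>j_0 .$$
By (3), it follows that
$$\sum_k\|v_k\|_a^2\simeq4^j\Big\|\sum_kv_k\Big\|^2\tag{10}$$
whenever $v_k\in W_k$ and $k$ runs over the subspaces of one level $j>j_0$. We also need a strengthened Cauchy inequality.

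**Lemma 6.** *For any $v_k,w_k\in W_k$, $k\ge1$,*
$$\sum_{k,l\ge1}|a(v_k,w_l)|\le C\Big(\sum_{k\ge1}\|v_k\|_a^2\Big)^{1/2}\Big(\sum_{l\ge1}\|w_l\|_a^2\Big)^{1/2}.$$

Proof: Let $\xi_i$ be the sum of the functions $|v_k|$ of level $i$, and let $\zeta_j$ be the sum of the $|w_l|$ of level $j$. Since the basis functions are nonnegative, (10) applies to these sums.

By symmetry we may assume that $i\le j$. Let $Q$ be a square of the uniform grid of size $2^{-i}$. On $Q$, each $v_k$ of level $i$ is bilinear, hence harmonic, and of one sign. Its gradient is therefore at most $C2^i$ times the mean value of $|v_k|$ over $Q$. Green's formula and the trace inequality for $S_j$ give
$$\sum_{k,l}\Big|\int_Q\nabla v_k\cdot\nabla w_l\Big|\le\frac{C2^i}{|Q|}\int_Q\xi_i\int_{\partial Q}\zeta_j\le C\,2^{(3i+j)/2}\|\xi_i\|_{L^2(Q)}\|\zeta_j\|_{L^2(Q)} .$$
The terms of order zero obey the same bound, since $c\le4^i$. The two levels thus contribute at most
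$$C\,2^{-(j-i)/2}\,\big(2^i\|\xi_i\|\big)\big(2^j\|\zeta_j\|\big).$$
We sum over $i$ and $j$ and use (10). ∎

Proof of Theorem 2: By Lemma 6 and the triangle inequality,
$$\Big\|\sum_{k\ge0}w_k\Big\|_a^2\le C\sum_{k\ge0}\|w_k\|_a^2,\qquad w_k\in W_k.\tag{11}$$
With $w_k=P_ku$, this reads $\|Pu\|_a^2\le C\,a(Pu,u)$, which gives the upper bound for $P$.

For the lower bound, we use $\Pi_Lu=u$ and write
$$u=\Pi_{j_0}u+\sum_{j>j_0}(\Pi_ju-\Pi_{j-1}u).$$
The term of level $j$ lies in $V_j$. By the definition of $A_j$, it vanishes at every free vertex that is not active. Expanding it in the nodal basis, we obtain $u=\sum_{k\ge0}v_k$ with $v_k\in W_k$.

By (10) and Theorem 1, $\sum_{k\ge1}\|v_k\|_a^2\le C\|u\|_a^2$. By (11), the same bound holds for $\|v_0\|_a^2$, since $v_0=u-\sum_{k\ge1}v_k$. Thus
$$\sum_{k\ge0}\|v_k\|_a^2\le C\|u\|_a^2,\tag{12}$$
and the lower bound for $P$ follows from Lions' lemma [18, Lemma 4].

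Now apply one multiplicative sweep to the error $u$. Let $d_k\in W_k$ be the correction made in $W_k$, and write $l\preceq k$ if $W_l$ is visited no later than $W_k$. Each step is an orthogonal projection, so
$$\|u\|_a^2-\|Eu\|_a^2=\sum_k\|d_k\|_a^2 .$$
The error $u-\sum_{l\preceq k}d_l$ is orthogonal to $W_k$. Therefore
$$\|u\|_a^2=\sum_ka(u,v_k)=\sum_{l\preceq k}a(d_l,v_k).$$

We estimate the terms with $k,l\ge1$ by Lemma 6. The terms with $l=0$, and the remaining terms with $k=0$, each combine into one inner product, which we estimate by (11). With (12), we obtain $\|u\|_a^2\le C\sum_k\|d_k\|_a^2$, and the bound for $E$ follows. ∎

If $c\le1$, the coarse problem is the problem on the integer grid. If $c>1$, then $a(v,v)\simeq c\|v\|^2$ on $V_{j_0}$. By (3), the coarse matrix in the additive method can then be replaced by a diagonal one.

We next count operations. This requires some care, since the chains of hanging vertices can be long. All coefficients that depend only on the mesh and on $c$ are assumed to have been computed in advance.

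**Theorem 3.** *On a graded mesh in the plane, a step of the additive method requires one coarse solve and at most $CN$ further arithmetic operations.*

Proof: The values at all hanging vertices can be computed in $CN$ operations, parents first. Multiplication by the stiffness matrix consists of this map, the element matrices, and the transposed map. A linear algorithm and its transpose have the same cost up to a constant factor.

The preconditioner has the form $RDR^T$, where $D$ is diagonal except for the coarse block. The map $R$ takes the coefficients of functions $w_k\in W_k$ to the nodal values of their sum. It suffices to treat $R$.

Let $u_j\in V_j$ be the sum of the $w_k$ of levels at most $j$. In passing from $u_{j-1}$ to $u_j$, only the values at the vertices in $A_j$ are created or changed. By Lemma 3, this happens at most $8N$ times in all. A new value is interpolated from the four corner values of $u_{j-1}$ on one cell, so we must bound the cost of providing corner values.

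Let $C_2\ge1$ be the constant in the strip width of Lemma 3, and call $K\in\mathcal T_j$ *large* if $s(K)>C_22^{-j}$. A large cell belongs to $\mathcal T$, and all active basis functions of later levels vanish on it. Its corner values never change again. We compute each of them when it is first needed, and store it.

To find a corner value, we follow the chains from that corner until they end or reach another corner whose cell is large. By Lemma 2, this takes a bounded number of steps. Since at most $4N$ values are stored, the total cost is at most $CN$. ∎

The same additive preconditioner is optimal for any bilinear form that is uniformly equivalent to $a$. This covers bounded, uniformly elliptic coefficients, and images of the meshes under bi-Lipschitz maps.

The proofs also apply to $\Omega=(0,2^m)\times(0,1)$ with cells of width up to $2^m$, and then $V_0=\{0\}$. After rescaling, we obtain an additive method for $-\varepsilon u_{xx}-u_{yy}+cu$ on any graded mesh of the unit square, with a condition number that is also independent of $\varepsilon\in(0,1]$.

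**5. Three Dimensions and Two Counterexamples.** Let $\Omega$ now be made up of unit cubes, and let $V$ be the conforming trilinear space on a mesh of dyadic boxes. We consider two classes of meshes.

*Class A* consists of the products $\mathcal T'\times\mathcal T''$ of a graded mesh in the plane and a dyadic mesh of an interval in which neighbors differ by at most the factor $\sigma$. This includes meshes refined anisotropically towards an edge. We define the coarse meshes, the free vertices and the cells $K_j(z)$ as products.

*Class B* requires no product structure. A *face* of a box is here a product in which each factor is the open interval of the box or one of its end points. The meshes of this class are generated from the unit cubes by steps that bisect a cell simultaneously in some of the directions in which it is shortest. We also require the following.

1. Cells that touch have side lengths within a factor $\sigma$ in each direction.
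2. Any two faces of cells are disjoint or nested.
3. Every sequence of vertices $z_0,z_1,\dots$, in which $z_{m+1}$ is a vertex of a face of positive dimension containing $z_m$, has at most $D_0$ steps.

An interior vertex is free if it lies in no face of positive dimension, and $K_j(z)$ is a cell of largest volume at $z$, with ties broken as before. For both classes, $A_j$, $\Pi_j$ and the algorithms are then defined as in the plane.

**Theorem 4.** *Theorems 1, 2 and 3 hold for the meshes of Class A, with constants depending only on $\sigma$, and for those of Class B, with constants depending only on $\sigma$ and $D_0$.*

Proof: The proof of Theorem 2 is valid in any dimension. It uses only the nonnegativity of the nodal basis, (3), the strip property of Lemma 3 (now with slabs), and (4). We verify these properties and the operation count.

We first observe that (4) holds in one dimension. There $\Pi_ju$ is the function $\tilde f$ of (6), and the functionals in (6) with $r_\lambda>2^{-j}$ annihilate $u$. The estimate then follows from (5). The other properties are immediate in one dimension.

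*Class A.* The nonnegativity and (3) carry over to tensor products. A vertex is active exactly when one of its two components is, which gives the slab property. We write
$$I-\Pi_j'\otimes\Pi_j''=(I-\Pi_j')\otimes I+\Pi_j'\otimes(I-\Pi_j'').$$
The operator $\Pi_j'$ is bounded in $L^2$ by (3). Hence (4) follows from its versions in one and two dimensions.

To apply $R$, let $N'$ and $N''$ be the numbers of cells of the two factors. The terms with an active first component have the form $\phi^j_{z'}\otimes g$, and there are at most $CN'$ pairs $(j,z')$. We interpolate each $g$ to $\mathcal T''$, and then use the algorithm of Theorem 3 once for each vertex of $\mathcal T''$. This costs $CN'N''$ operations. The other terms are treated with the roles of the factors exchanged.

*Class B.* A cell of generation $j$ has shortest side $2^{-j}$, and its longer sides are never bisected. Thus $\mathcal T_j$ is the mesh after $j$ generations. A cell of $\mathcal T_j$ shares its intervals longer than $2^{-j}$ with every cell of $\mathcal T$ inside it.

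It follows that $\mathcal T_j$ inherits condition 1. It inherits condition 3, because a face of $\mathcal T_j$ that contains a vertex of $\mathcal T_j$ has no factor of length $2^{-j}$ and is therefore a face of $\mathcal T$.

For condition 2, let two faces of $\mathcal T_j$ have a common point. If a factor of one strictly contains the corresponding factor of the other, it is an interval longer than $2^{-j}$. Every such strict inclusion therefore persists when we pass to the faces, through the same point, of cells of $\mathcal T$ inside the two given cells. Those faces are nested, and hence so are the given ones.

We define the value at a hanging vertex by interpolation on the largest face that contains it. By condition 2 and induction on the length of the sequences in condition 3, this value agrees with the interpolant on every cell that contains the vertex. Condition 2 then shows that the cellwise interpolants form a continuous function.

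The resulting nodal basis functions are nonnegative, their sum is at most one, and each is supported on a bounded number of cells of comparable dimensions. This gives (3). An active vertex belongs to a cell of generation $j$, which gives the slab property and the bound $CN$ on the number of active vertices. Every corner value costs a bounded number of operations, by condition 3, and the operation count follows.

On almost every line parallel to an axis, $\mathcal T_j$ induces the one-dimensional coarsening of the mesh induced by $\mathcal T$. Lemma 4 therefore holds for each of the three directions, by the one-dimensional case of (4).

In Lemma 5, the proof of (8) is unchanged, with two-dimensional faces in place of sides. All cells containing a vertex have comparable dimensions. By passing through the octants at that vertex, we can join two such cells, or a cell and the boundary, across at most three faces. This gives (9). Finally, $M$ is bounded in $\ell^2(\mu)$ by condition 1, and $M^{D_0+1}=0$. Thus Lemma 5 holds, and (4) follows. ∎

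We end with two examples in which no operators with values in $V\cap S_j$ can satisfy (4) uniformly. In both, $\varepsilon=2^{-L}$ and $L$ is large.

*The grading cannot be omitted in the plane.* Start with the uniform grid of size $\varepsilon$ on the unit square, and merge cells to form
$$[0,\tfrac12]\times[\tfrac12,\tfrac12+\varepsilon]\qquad\text{and}\qquad[\tfrac12,1]\times[\tfrac12+3\varepsilon,\tfrac12+4\varepsilon].$$
Let $\chi(y)$ equal one on the band $\frac12\le y\le\frac12+4\varepsilon$ and decrease linearly to zero over a distance $\sqrt\varepsilon$ on each side. Let $u\in S_L$ have the values $x\chi(y)$ at the nodes with $x<\frac12$, and at those with $x=\frac12$ and $y\le\frac12+2\varepsilon$. Let it vanish at all other nodes. Then $u\in V$ and $\|\nabla u\|^2\le C\varepsilon^{-1/2}$.

On each horizontal line in the band, a function in $V_{L-2}$ is a multiple of $\min(x,1-x)$. Hence $\operatorname{dist}(u,V_{L-2})^2\ge\varepsilon/C$, and the constant in (4) is at least of order $2^{L/2}$.

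*In three dimensions, conditions 1–3 alone are not sufficient.* Divide the unit cube into columns of cross section $\varepsilon\times\varepsilon$. Bisect all of them at height $\frac12$, except the column over $[\frac12,\frac12+\varepsilon]^2$. Conditions 1–3 hold with $\sigma=2$ and $D_0=1$. Every function in $V$ vanishes on the exceptional column. Every function in $V\cap S_j$ therefore vanishes on the column over $[\frac12,\frac12+2^{-j}]^2$.

Take a fixed Lipschitz function that equals one on $[\frac14,\frac34]^2$ and vanishes on the boundary of the unit square. Let $g$ be its nodal interpolant, with the four values on the exceptional column replaced by zero. Then $u=g(x_1,x_2)\min(x_3,1-x_3)$ belongs to $V$ and has bounded energy, while
$$4^j\operatorname{dist}(u,V\cap S_j)^2\ge1/C,\qquad2\le j\le L-2 .$$
The constant in (4) thus grows at least linearly in $L$. The column acts as a small hole that the coarse grids do not resolve, an effect studied by Kornhuber and Yserentant [13]. Whether other coarse spaces give an optimal method on all graded meshes in three dimensions remains open.
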